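# Overcoming separation via continuous outcomes in reduced-rank modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary and continuous outcomes are often regressed jointly on many predictors through a shared latent factor. Fitted alone, a binary outcome has no maximum likelihood estimator once the ratio $p/n$ of predictors to subjects exceeds the separation threshold. We ask whether the joint estimator still exists. For rank-one mixed-response regression with Gaussian predictors, any fixed numbers of normal and binary outcomes, unknown dispersions and missing values, we show that existence is decided, apart from exact ties, by a deterministic variational problem. Existence is not monotone in $p/n$, and the estimator can disappear without first becoming large. For one fair binary outcome independent of the predictors and one normal outcome with signal-to-noise ratio $\omega$, the region of nonexistence is $\gamma>1/2$, $\omega<\gamma(5-6\gamma)$, where $\gamma=\lim p/n<1$. Thus even a continuous outcome consisting of pure noise restores existence for $5/6<\gamma<1$.

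*AMS subject classifications:* 62H25, 62J12

*Keywords:* Logistic regression; Missing data; Multivariate regression; Phase transition

## 1. Introduction

Health studies commonly record continuous scores and binary indicators on the same subjects, along with many predictors. The mixed-response reduced-rank regression (mRRR) of Luo et al. [8] fits such outcomes together by requiring them to depend on a few common linear combinations of the predictors. In their study of aging, 3 continuous and 41 binary outcomes were regressed on 294 predictors. The advantage over fitting each type separately was largest with about 400 training subjects.

At such a ratio of $p$ to $n$, a hyperplane can typically separate the cases of a binary outcome from its controls. A logistic regression for that outcome then has no maximum likelihood estimator. In the joint model, however, a factor spent on separation fits the other outcomes less well. It is therefore natural to ask whether continuous outcomes can cure separation, and up to what dimension.

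For a single binary outcome, existence is equivalent to overlap of the two classes [1,12]. Cover's theorem [3] places the transition at $p/n=1/2$ for fair random labels. Candès and Sur [2] found the threshold for Gaussian predictors and arbitrary signal, and Sur and Candès [13] described the estimator below it. Tang and Ye [14] treated elliptical predictors, and Koriyama and Bellec [7] treated convex M-estimators in single-index models. All these criteria are convex, and existence is lost once and for all as $p/n$ grows.

Reduced-rank likelihoods [11,16] are not convex, and separation does not decide whether they attain their supremum. The error bound in [8] confines the natural parameters to a bounded set, a constraint that the estimator proposed for practical use does not have. Kargin [6] obtained exact asymptotics for linear reduced-rank regression, where existence is automatic. Recent theory for generalized factor models with missing data [5] analyzes an algorithm started near the truth. To our knowledge, no existence transition has been established for mixed outcomes.

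We study this problem for the rank-one estimator. The contributions are as follows.

(i) We give a criterion for existence when $p/n\to\gamma$, allowing arbitrary signals, unknown dispersions and incomplete outcomes. It leaves only an exact tie undecided.

(ii) We prove that, away from finitely many separation thresholds, the estimator is either bounded by a constant or absent. A limiting problem by itself cannot distinguish a missing minimizer from a very large one, so this step is essential to (i).

(iii) We solve the criterion explicitly in the analogue of Cover's setting. As $p/n$ increases, the estimator can exist, cease to exist, and exist again.

Section 2 defines the estimator. Section 3 states the general results, and Section 4 gives the explicit phase diagram. Section 5 discusses the limits of the analysis. Proofs are in the appendices.

## 2. Mixed-response reduced-rank regression

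The $q$ outcomes are divided into nonempty sets $\mathcal N$ of normal outcomes and $\mathcal B$ of binary outcomes, the latter coded as $\pm1$. Let $m_{ik}=1$ if $y_{ik}$ is observed and $m_{ik}=0$ otherwise. Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$. Up to a constant, the negative log-likelihood of one observation is

$$
\ell_k(\theta,\phi;y)=\begin{cases}\{(y-\theta)^2/\phi+\ln\phi\}/2,&k\in\mathcal N,\\ \rho(y\theta),&k\in\mathcal B,\end{cases}
\qquad \rho(t)=\ln(1+e^{-t}).
$$

Each normal variance may be known or estimated.

A coefficient matrix of rank at most one has the form $ab^\top$ with $\|a\|=1$. We call $u=Xa$ the factor and the $b_k$ its loadings. Let $\eta$ collect the intercepts $\beta_k$, the loadings and the unknown variances. For a subject whose record $w$ includes $(y,m)$, put

$$
f_\eta(u;w)=\sum_{k=1}^q m_k\,\ell_k(\beta_k+b_ku,\phi_k;y_k).
$$

The rank-one mRRR estimator minimizes

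$$
F_n(u,\eta)=\frac1n\sum_{i=1}^n f_\eta(u_i;w_i),\qquad u=Xa. \tag{1}
$$

This is criterion (7) of [8] with $r=1$, no offsets, and the intercept as the only control variable. We say that the estimator *exists* if the infimum of (1) is attained.

## 3. Asymptotic analysis

**Condition 1.** *The subjects are independent and $x_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Given $x_i$, the outcomes are independent, with natural parameters $\beta_k^*+x_i^\top c_k^*$ and normal variances $\phi_k^*>0$. The quantities $q$, $\beta_k^*$, $\phi_k^*$ and $c_k^{*\top}\Sigma c_l^*$ do not depend on $n$.*

The true coefficient matrix may have any rank. After a linear change of predictors, which does not affect existence, we take $\Sigma=I$ and $x^\top c_k^*=z^\top d_k$, where $z$ consists of the first $q$ coordinates of $x$. The record of a subject is $w=(z,y,m)$.

**Condition 2.** *The vectors $m_i$ are iid and independent of the predictors and outcomes. With positive probability, all outcomes of a subject are observed.*

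Write $\pi_k=\Pr(m_k=1)$. A *sign pattern* is a nonzero $s\in\{-1,0,1\}^{\mathcal B}$, with support $D$. It records which loadings diverge, and in which direction. The factor values that contradict none of the corresponding observed labels form the set

$$
J_s(w)=\{t\in\mathbb R: m_ks_ky_kt\ge0\text{ for all }k\in D\}.
$$

Let $\xi\sim N(0,1)$ be independent of $w$, and define

$$
\gamma_s=\inf_{\mu_0\in\mathbb R,\ \mu\in\mathbb R^q}\mathrm E\,\mathrm{dist}^2\{\mu_0+\mu^\top z+\xi,\ J_s(w)\}.
$$

When $D=\{k\}$, this is $\pi_k$ times the threshold of Candès and Sur [2].

**Condition 3.** *We have $p/n\to\gamma$, where $0<\gamma<\min_{k\in\mathcal N}\pi_k$ and $\gamma$ is none of the finitely many numbers $\gamma_s$.*

The upper bound is natural. A normal outcome with $\pi_k<\gamma$ can be interpolated, which makes (1) unbounded below if its variance is estimated.

We now define the limiting problem. Work on a probability space carrying $w$, $\xi$ and an independent uniform variable, and write $\|\cdot\|_2$ for its $L^2$ norm. The column space of the design is replaced by the convex cone

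$$
\mathcal C=\{U:\ \|U-\mu_0-\mu^\top z-\sigma\xi\|_2\le\sigma\sqrt\gamma\ \text{ for some }\mu_0,\ \mu\text{ and }\sigma\ge0\}. \tag{2}
$$

Constraints of this form appear in [7,10]. Put

$$
F^*=\inf_{U\in\mathcal C,\ \eta}\mathrm E f_\eta(U;w). \tag{3}
$$

Let $f^s_\eta$ be $f_\eta$ with the outcomes in $D$ omitted. Set $F_s=\infty$ if $\gamma<\gamma_s$. Otherwise set

$$
F_s=\Psi_s+\inf\{\mathrm Ef^s_\eta(U;w):\ \eta,\ U\in\mathcal C,\ U\in J_s(w)\text{ a.s.}\},
$$

where

$$
\Psi_s=\inf_{\beta_k,\,b_k:\ s_kb_k>0}\ \mathrm E\inf_{t\in\mathbb R}\sum_{k\in D}m_k\rho\{y_k(\beta_k+b_kt)\}.
$$

The term $\Psi_s$ is the loss that remains because labels in $D$ disagree. It vanishes when $|D|=1$. Finally, let $F_\infty=\min_sF_s$, the best value available with divergent loadings.

**Theorem 1.** *Under Conditions 1–3, $\inf F_n\to F^*$ in probability and $F^*\le F_\infty$. Moreover:*

*(a) If $F^*<F_\infty$, the estimator exists with probability tending to one.*

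*(b) If the infimum in (3) is not attained, the estimator exists with probability tending to zero.*

*Each of these two conclusions persists under all sufficiently small fixed perturbations of $\gamma$, the $\beta_k^*$ and the $d_k$.*

The only remaining case is a tie, in which (3) has a minimizer whose value is exactly $F_\infty$.

**Remark 1.** The criterion is finite-dimensional. By Lagrange duality,

$$
F^*=\inf_{\eta,\mu,\sigma}\ \sup_{\nu\ge0}\Big[\mathrm E\inf_t\{f_\eta(t;w)+\nu(t-\mu^\top z-\sigma\xi)^2\}-\nu\gamma\sigma^2\Big].
$$

A similar formula, with $t$ restricted to $J_s(w)$, gives $F_s-\Psi_s$.

Part (b) rests on the next result, which also holds at a tie.

**Theorem 2.** *Under Conditions 1–3, there is a constant $K$ such that, with probability tending to one, no minimizer of (1) has $\max_k|b_k|>K$. The same $K$ works under all sufficiently small perturbations as in Theorem 1.*

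Hence, at a phase boundary other than one of the $\gamma_s$, the estimator stays bounded up to the point where it disappears.

Theorem 1 yields a simple sufficient condition for existence. For $l\in\mathcal N$, define

$$
\delta_l=\min_{k\in\mathcal B}\ \min_{\pm}\ \inf_{\beta}\ \mathrm E\big[m_k\{\pm y_k(y_l-\beta)\}_+^2\mid m_l=1\big]>0.
$$

It measures how far outcome $l$ is from separating any binary outcome.

**Corollary 1.** *Suppose Conditions 1–3 hold and all normal variances are estimated. The estimator exists with probability tending to one if, for some $j\in\mathcal N$,*

$$
\pi_j\ln\frac{\delta_j}{\phi_j^*(1-\gamma/\pi_j)}>\sum_{l\in\mathcal N\setminus\{j\}}\pi_l\ln\frac{\mathrm{var}(y_l)}{\delta_l}+\ln4\sum_{k\in\mathcal B}\pi_k. \tag{4}
$$

Whatever the signals, (4) holds when $\gamma$ is close enough to its upper limit $\min_{k\in\mathcal N}\pi_k$. It also holds for every admissible $\gamma$ if $d_j\ne0$ and $\phi_j^*$ is small enough, since by Jensen's inequality $\delta_j$ is at least its positive value at $\phi_j^*=0$. One sufficiently precise continuous outcome therefore cures separation for all the binary outcomes.

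## 4. An explicit phase diagram

Suppose there is one binary outcome, observed with probability $\pi\in(0,1]$, and that it is a fair coin independent of the predictors. On its own it is separable for $\gamma>\pi/2$. Suppose the normal outcomes are complete, with arbitrary signals.

For $k,l\in\mathcal N$, define

$$
Q_{kl}=\frac{d_k^\top d_l+\gamma\phi_k^*\mathbf 1(k=l)}{\{\mathrm{var}(y_k)\mathrm{var}(y_l)\}^{1/2}}.
$$

Let $\kappa_k(t)=-\ln(1-t)$ if $\phi_k$ is estimated, and $\kappa_k(t)=t\,\mathrm{var}(y_k)/\phi_k^*$ if it is known. Put

$$
\Gamma(t)=\max_{\|e\|\le1}\sum_{k\in\mathcal N}\kappa_k\{t\,(Q^{1/2}e)_k^2\},\qquad 0\le t\le1.
$$

**Theorem 3.** *In this setting, assume Conditions 1 and 2 and let $p/n\to\gamma\in(0,1)$. If $\gamma<\pi/2$, the probability of existence tends to one. If $\gamma>\pi/2$, it tends to one when*

$$
\Gamma(1)-\Gamma\Big(1-\frac{\pi}{2\gamma}\Big)>\pi\ln4, \tag{5}
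$$

*and to zero when the reverse strict inequality holds. If $\gamma>\pi/2$ and (5) holds, the estimated intercept and loading of the binary outcome converge in probability to their true value, zero.*

Separation reduces the deviance by $\pi\ln4$ per subject. Its price is a fraction $\pi/(2\gamma)$ of the variation that the factor explains in the normal outcomes. The theorem says that no intermediate compromise beats both extremes.

For a single normal outcome, let $\omega=\|d_k\|^2/\phi_k^*$. Then $Q=(\omega+\gamma)/(1+\omega)$, and substitution gives the following.

**Corollary 2.** *With one normal outcome, the region of nonexistence is, up to its boundary,*

$$
\gamma>\frac\pi2,\qquad \frac{\omega+\gamma}{\gamma(1-\gamma)}<\frac{2(4^\pi-1)}{\pi}
$$

*if the variance is estimated. It is $\gamma>\max\{\pi/2,\ \omega/(\ln16-1)\}$ if the variance is known.*

For complete data and estimated variance, the region is

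$$
\gamma>1/2,\qquad \omega<\gamma(5-6\gamma).
$$

It is empty exactly when $\omega\ge1$, that is, when the predictors explain at least half of the variance of the continuous outcome.

**Table 1.** Limiting values of $p/n<1$ at which the estimator fails to exist, from Corollary 2.

| $\omega$ | $\pi=1$, variance estimated | $\pi=1/2$, variance estimated | $\pi=1$, variance known |
|---|---|---|---|
| 0 | (1/2, 5/6) | (1/4, 3/4) | (1/2, 1) |
| 0.55 | (0.500, 0.703) | (0.319, 0.431) | (1/2, 1) |
| 1 | none | none | (0.564, 1) |
| 2 | none | none | none |

Table 1 shows that the return of the estimator comes from estimating the dispersion. As $\gamma$ approaches one, the fitted variance becomes small, and any departure from the least squares factor becomes expensive. By the last assertion of Theorem 1, this non-monotone behavior also occurs for slightly unbalanced binary outcomes with small nonzero signal.

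## 5. Discussion

Continuous outcomes can keep the mRRR estimator finite far beyond the separation threshold. A finite estimate is not, however, evidence that useful information has been shared, since pure noise has the same effect when $p/n$ is large enough.

Several questions remain open. We have not shown that the ties in Theorem 1 form a null set of parameters in general. The comparison inequality used in the proofs is suited to one factor and Gaussian predictors, and count outcomes are not covered. Finally, our results concern global minimizers. An iterative algorithm may stop at a local minimizer even when no global one exists.

## Appendix A. Proofs of Theorems 1 and 2

Let $V$ be the column space of $(\mathbf 1,X)$. Write $X=(Z,G)$, where $Z$ holds the first $q$ columns, so that $G$ is standard Gaussian and independent of the $w_i$. Let $\hat P_u$ be the empirical law of $(u_i,w_i)$, and let $W_2$ be the quadratic Wasserstein distance. The letters $c,C$ denote positive constants that do not depend on $n$.

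We use the Gaussian min–max theorem [4,15], in the form with auxiliary variables given in [9]. For compact sets $\mathcal S,\mathcal T$ and continuous $\psi$, let

$$
\Phi=\min_{(\theta,x)\in\mathcal S}\max_{\lambda\in\mathcal T}\{\lambda^\top G\theta+\psi(\theta,x,\lambda)\}.
$$

Define $\Phi'$ by replacing $\lambda^\top G\theta$ with $\|\theta\|\lambda^\top\boldsymbol\xi+\|\lambda\|h^\top\theta$, where $\boldsymbol\xi,h$ are independent standard Gaussian vectors. Then $\Pr(\Phi\le t)\le2\Pr(\Phi'\le t)$ for all $t$. If the sets are convex and $\psi$ is convex–concave, then also $\Pr(\Phi\ge t)\le2\Pr(\Phi'\ge t)$.

Call a deterministic sequence of data sets with $n\to\infty$ *regular* if it has the following properties, with inequalities required for all large $n$.

**(P1)** The empirical law of the $w_i$ converges in $W_2$ to the law of $w$, and $\|X\|\le3\sqrt n$. For $k\in\mathcal N$, the rows of $(\mathbf 1,X)$ with $m_{ik}=1$ have smallest singular value at least $c\sqrt n$. The least squares residual sum of squares of outcome $k$ is $n\phi_k^*(\pi_k-\gamma)+o(n)$.

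**(P2)** For any sequence of unit vectors $a$, every weak limit point of $\hat P_{Xa}$ is the law of some $(U,w)$, where $U$ satisfies (2) with $\mu_0=0$ and $\|\mu\|^2+\sigma^2=1$.

**(P3)** For every $U\in\mathcal C$ there are vectors $u'\in V$ such that

$$
\limsup\frac1n\sum_i\chi(u_i',w_i)\le\mathrm E\chi(U,w)
$$

for all continuous $\chi$ of at most quadratic growth that are convex in their first argument.

**(P4)** If $\gamma>\gamma_s$, then $\|\Lambda\|\le C\|P_V\Lambda\|$ for every $\Lambda\in\mathbb R^n$ satisfying $\Lambda_it\le0$ for all $i$ and all $t\in J_s(w_i)$. Here $P_V$ is the projection onto $V$.

**(P5)** For each integer $K$ there is $C$ with the following property. Let $L\le n$ be a power of two. Let $\Theta(K,L)$ be the set of $(a,\eta)$ with $|\beta_k|,|b_k|,\phi_k,1/\phi_k\le K$ on $\mathcal N$ and $|\beta_k|,|b_k|\le L$ on $\mathcal B$. Every minimizer of (1) over $\Theta(K,L)$ satisfies, for every nonempty set $S$ of subjects,

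$$
\sum_{i\in S}f_\eta(u_i;w_i)\le C|S|\Big\{L\sqrt{\ln(en/|S|)}+\ln(en/|S|)\Big\}.
$$

Property (P2) is a version of the outer bound of Montanari and Zhou [10]. We include its short proof.

**Lemma A.1.** *There are countably many requirements on a data set such that any sequence meeting each of them eventually is regular. Each requirement holds with probability tending to one, also under sufficiently small fixed perturbations of $\gamma$, the $\beta_k^*$ and the $d_k$.*

**Proof.** For (P1), impose the inequalities and each convergence with tolerance $1/j$, for $j\ge1$. The law of large numbers, standard bounds on Gaussian singular values and the chi-squared law of the residuals give the claim. Below, the min–max theorem is applied conditionally on the $w_i$.

*(P2).* The set $\mathcal P$ of laws described there is weakly closed, by tightness and Fatou's lemma. For $\epsilon=1/j$, require every $\hat P_{Xa}$ to be within Prokhorov distance $\epsilon$ of $\mathcal P$.

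Take $\psi=\lambda^\top(Z\mu-u)$ and $\|\lambda\|=1$. Minimize over $\|\mu\|^2+\|\theta\|^2=1$ and over those $u$ with $\|u\|\le3\sqrt n$ for which $\hat P_u$ is at distance at least $\epsilon$ from $\mathcal P$. If the requirement fails and $\|X\|\le3\sqrt n$, then $\Phi=0$. On the other hand, $\Phi'\le0$ implies

$$
\|u-Z\mu-\sigma\boldsymbol\xi\|\le\sigma\|h\|
$$

for some such $u$, with $\sigma=\|\theta\|$. This is impossible once the empirical law of $(w_i,\xi_i)$ and $\|h\|^2/n$ are close enough to the law of $(w,\xi)$ and to $\gamma$. Otherwise a weak limit of the empirical laws of $(u_i,w_i,\xi_i)$ would, by Fatou's lemma, give a limit of $\hat P_u$ lying in $\mathcal P$.

*(P3).* The variables satisfying (2) strictly are dense in $\mathcal C$, as one sees by adding a small positive multiple of $\xi$. Take a countable dense set of them. For each such $U$ and each $\epsilon=1/j$, require $V$ to meet

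$$
\mathcal K=\mathrm{conv}\{x\in\mathbb R^n: W_2(\hat P_x,\mathrm{law}(U,w))\le\epsilon\}.
$$

These requirements imply (P3) by convexity of $\chi$.

Apply the convex part of the theorem with $\|\theta\|\le\sigma$, $x\in\mathcal K$, $\|\lambda\|\le1$ and $\psi=\lambda^\top(\mu_0\mathbf 1+Z\mu-x)$. Draw $U_i$ so that the $(U_i,w_i,\xi_i)$ are iid copies of $(U,w,\xi)$. With probability tending to one, $x=(U_i)$ lies in $\mathcal K$ and

$$
\|x-\mu_0\mathbf 1-Z\mu-\sigma\boldsymbol\xi\|<\sigma\|h\|.
$$

The choice $\theta=-\sigma h/\|h\|$ then gives $\Phi'=0$. Hence $\Pr(\Phi>0)\to0$, as required.

*(P4).* Choose $(\mu_0,\mu)$ for which the expectation defining $\gamma_s$ equals some $\gamma'<\gamma$. Apply the theorem to $G^\top$ and to

$$
\min_\Lambda\max_{\|\theta\|=1}\Lambda^\top(G\theta-\mu_0\mathbf 1-Z\mu),
$$

where $\Lambda$ ranges over the unit vectors with the stated signs. The vector $\mu_0\mathbf 1+Z\mu-\boldsymbol\xi$ is at distance $\sqrt{n\gamma'}+o_P(\sqrt n)$ from $\prod_iJ_s(w_i)$. Therefore

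$$
\Phi'\ge\|h\|-\sqrt{n\gamma'}-o_P(\sqrt n).
$$

Thus $\Phi\ge c\sqrt n$ with probability tending to one. The vectors paired with $\Lambda$ lie in $V$ and have norm $O(\sqrt n)$, which proves (P4).

*(P5).* Fix $L$ and $S$. Let $(a',\eta')$ be a minimizer over $\Theta(K,L)$ of the loss of the subjects outside $S$, selected measurably from their data. The two optimality properties give the familiar leave-out inequality

$$
\sum_{i\in S}f_\eta(u_i;w_i)\le\sum_{i\in S}f_{\eta'}(x_i^\top a';w_i).
$$

Put $R_i=1+(x_i^\top a')^2+\sum_{k\in\mathcal N}y_{ik}^2$. The $i$th term on the right is at most $C(L\sqrt{R_i}+R_i)$. Given the data outside $S$, the $R_i$, $i\in S$, are independent and uniformly sub-exponential. Hence

$$
\sum_{i\in S}R_i\le C|S|\ln(en/|S|)
$$

except with probability $(en/|S|)^{-3|S|}$. There are at most $(en/j)^j$ sets of size $j$ and $O(\ln n)$ values of $L$. A union bound and the Cauchy–Schwarz inequality give (P5).

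Finally, records generated under slightly perturbed parameters can be coupled to the original ones with small mean squared difference. The arguments for (P1)–(P4) have a fixed tolerance or a strict inequality to spare, and the constants in (P5) are locally uniform. Each requirement therefore survives small perturbations. □

We use Lemma A.1 through the following *transfer principle*. Let $E_1,E_2,\dots$ be properties of data sets. Suppose there is no regular sequence whose $j$th term has $E_j$ for every $j$. Then, for some $j$, no data set of size at least $j$ that meets the first $j$ requirements has $E_j$. For this $j$ we get $\Pr(E_j)\to0$, also under small perturbations.

From now on we work along a regular sequence. By (P3),

$$
\limsup_n\,\inf F_n\le F^*. \tag{6}
$$

**Lemma A.2.** *The criterion $F_n$ is bounded below uniformly in large $n$. Consider parameters along which it is bounded above. The normal parameters stay in a compact set. For $k,l\in\mathcal B$, with $t_k=-\beta_k/b_k$ when $b_k\ne0$,*

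$$
|\beta_k|\le C(1+|b_k|),\qquad |t_k-t_l|\le C/\min(|b_k|,|b_l|). \tag{7}
$$

*Along a subsequence, $\hat P_u$ converges to the law of $(U,w)$ for some $U$ as in (P2), and one of the following holds.*

*(a) The parameters converge to a finite $\eta$, and $\liminf F_n\ge\mathrm Ef_\eta(U;w)$.*

*(b) Some loadings diverge with sign pattern $s$, and the parameters outside $D$ converge to a finite $\eta$. The $t_k$, $k\in D$, have a common finite limit $t$. Moreover $U-t\in J_s(w)$ a.s., $\sigma>0$, $\gamma>\gamma_s$, and*

$$
\liminf F_n\ge\Psi_s+\mathrm Ef_\eta^s(U;w)\ge F_s. \tag{8}
$$

**Proof.** Binary losses are nonnegative. By (P1), normal outcome $k$ contributes at least $\{c/\phi_k+(n_k/n)\ln\phi_k\}/2$, where $n_k=\sum_im_{ik}$. Thus each contribution is bounded below, and each is bounded above when $F_n$ is. This confines $\phi_k$ to a compact subset of $(0,\infty)$ and makes the residual sum of squares $O(n)$. The singular value bound in (P1) then bounds $(\beta_k,b_k)$ for $k\in\mathcal N$.

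Every combination of binary labels occurs in a positive fraction of fully observed subjects. Since $\rho(t)\ge(-t)_+$ and $\|u\|\le3\sqrt n$, the first inequality in (7) follows. If $t_k<t_l$, a subject with $b_ky_{ik}<0<b_ly_{il}$ has binary loss at least

$$
|b_k|(u_i-t_k)_++|b_l|(t_l-u_i)_+\ge\min(|b_k|,|b_l|)(t_l-t_k).
$$

This gives the second inequality.

Pass to a subsequence along which $\hat P_u$ converges and every parameter converges in the extended real line. Fatou's lemma gives (a).

In case (b), (7) gives the common limit $t$ along a further subsequence. For $k\in D$, the average of $m_{ik}\{-s_ky_{ik}(u_i-t_k)\}_+$ is $O(1/|b_k|)$, so $U-t\in J_s(w)$. If $\sigma=0$, then $U=\mu^\top z$ with $\|\mu\|=1$. This is impossible, because both labels have positive probability given $z$. Hence $\sigma>0$, and (2) yields $\gamma\sigma^2\ge\gamma_s\sigma^2$. Condition 3 makes the inequality strict.

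Finally, bound the loss of each subject on $D$ below by its infimum over the factor value. This infimum is nonnegative and depends only on the finitely many patterns $(m_ky_k)_{k\in D}$, whose frequencies converge. The contribution of $D$ is thus at least $\Psi_s-o(1)$. Fatou's lemma handles the other outcomes. □

**Lemma A.3.** *Suppose $\gamma>\gamma_s$. Let $F_s^0$ be the minimum of $\mathrm Ef_\eta^s$ when all loadings are zero. Then $F^*\le F_s<\Psi_s+F_s^0$.*

**Proof.** Let $U_0$ be the projection of $\mu_0+\mu^\top z+\xi$ onto $J_s(w)$, with $(\mu_0,\mu)$ chosen so that $U_0$ satisfies (2) strictly.

Take $(U,\eta)$ admissible in the definition of $F_s$, and $(\beta_k,b_k)_{k\in D}$ admissible in that of $\Psi_s$. Choose a finitely valued $\tau(w)$ that nearly attains the inner infimum in $\Psi_s$. For $\delta>0$ and all sufficiently small $\epsilon>0$,

$$
U'=U+\delta U_0+\epsilon\tau(w)\in\mathcal C.
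$$

Give outcome $k\in D$ the loading $b_k/\epsilon$. Since $U+\delta U_0\in J_s(w)$, its loss at $U'$ is at most $m_k\rho[y_k\{\beta_k+b_k\tau(w)\}]$. The expected losses of the other outcomes are continuous in $L^2$. Letting $\epsilon$ and then $\delta$ tend to zero gives $F^*\le F_s$.

For the strict inequality, fix $l\in\mathcal N$ and let

$$
A=\{\text{all outcomes are observed, and }y_k=s_k\text{ for all }k\in D\}. \tag{9}
$$

On $A$ we have $J_s(w)=[0,\infty)$. Thus $U_\epsilon=U_0+\epsilon\mathbf 1_A\mathbf 1(y_l>\mathrm Ey_l)$ is admissible for small $\epsilon\ge0$. The quantity $\mathrm E\{m_l(y_l-\mathrm Ey_l)U_\epsilon\}$ is strictly increasing in $\epsilon$, so it is nonzero for some such $\epsilon$. Regressing $y_l$ on this $U_\epsilon$ strictly improves on the zero loading. □

**Proof of Theorem 2.** By the transfer principle, it suffices to rule out a regular sequence with minimizers for which $B=\max_k|b_k|\to\infty$. Suppose there is one. By (6), we may pass to a subsequence as in Lemma A.2(b).

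*Step 1: stationarity.* Reversing the coding of some outcomes, assume $s_k=1$ on $D$. Passing to a further subsequence, assume that each $b_k/B$ converges. Put

$$
T=\{k\in D:\lim b_k/B>0\},\qquad B'=\max\big(\{1\}\cup\{b_k:k\in D\setminus T\}\big).
$$

Then $B'=o(B)$. Let $\bar t$ be the value of $t_k$ for a largest loading, and set $v_i=B(u_i-\bar t)$. For $k\in D$,

$$
\beta_k+b_ku_i=\alpha_k+r_kv_i,\qquad r_k=b_k/B,\quad \alpha_k=b_k(\bar t-t_k).
$$

By (7), $|\alpha_k|\le C$. On $T$ we also have $c\le r_k\le1$. Define

$$
g_i(v)=\sum_{k\in T}m_{ik}\rho\{y_{ik}(\alpha_k+r_kv)\},\qquad \lambda_i=Bg_i'(v_i).
$$

Thus $\lambda_i$ is the derivative with respect to $u_i$ of the loss of subject $i$ on $T$. Let $\Lambda_i$ be the corresponding derivative for $D$, so that $|\Lambda_i-\lambda_i|\le qB'$.

At a minimizer, the gradient of the total loss with respect to $u$ is orthogonal to $V$. The outcomes outside $D$ have bounded parameters, so their gradient has norm $O(\sqrt n)$. Hence $\|P_V\Lambda\|=O(\sqrt n)$. The vector $\Lambda$ has the signs required in (P4), and therefore

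$$
\|\Lambda\|^2\le Cn. \tag{10}
$$

Differentiating the loss under a common rescaling of the $r_k$, $k\in T$, gives

$$
\sum_iv_i\,g_i'(v_i)=0. \tag{11}
$$

*Step 2: many derivatives have order $B'$.* Call a subject *concordant* if at least one of its labels in $T$ is observed and all its observed labels in $T$ agree. We claim that at least $cn$ concordant subjects satisfy

$$
cB'\le|\lambda_i|\le CB'. \tag{12}
$$

By (10), the upper bound fails for an arbitrarily small fraction of subjects when $C$ is large. It remains to prove the lower bound.

Suppose first that $D\ne T$, so that $B'\to\infty$. Consider the fully observed subjects with label $+1$ on $T$ and $-1$ on $D\setminus T$. They form a positive fraction of the sample. If $v_i\le0$, then $|\lambda_i|\ge cB\ge cB'$. If $v_i>0$, the outcome with loading $B'$ contributes at least $cB'$ to $\Lambda_i-\lambda_i$, and all other contributions are nonnegative. Since $|\Lambda_i|\le\sqrt{B'}$ for all but $o(n)$ subjects, the claim follows.

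Now suppose $D=T$, so that $B'=1$ and $\lambda=\Lambda$. By (10) and the Cauchy–Schwarz inequality, it is enough to show that $n^{-1}\sum_{i\text{ concordant}}|\lambda_i|$ stays away from zero. Assume instead that it tends to zero along a subsequence.

Let $(U,t,\eta)$ be the limit from Lemma A.2(b). Take any $U'\in\mathcal C$ that equals $t$ on the event $J_s(w)=\{0\}$, and take $u'$ from (P3). Then

$$
\sum_i\lambda_i(u_i'-\bar t)=o(n). \tag{13}
$$

To see this, divide the subjects according to $J_s(w_i)$.

- If $J_s(w_i)=\mathbb R$, then $\lambda_i=0$.
- Over the subjects with $J_s(w_i)=\{0\}$, (P3) gives $\sum(u_i'-\bar t)^2=o(n)$, and (10) applies.
- Over the concordant subjects, truncate $u_i'$ at $\pm L$. The truncated part contributes $o(n)$ by assumption. By (10) and (P3), the remainder contributes at most $Cn\|(|U'|-L)_+\|_2+o(n)$. Now let $L\to\infty$.

Equations (11) and (13) give $\lambda^\top(u'-u)=o(n)$. Since $u'-u\in V$, the gradient of the loss outside $D$ also has inner product $o(n)$ with $u'-u$. Convexity, (P3) and Fatou's lemma now yield

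$$
\mathrm Ef_\eta^s(U';w)\ge\mathrm Ef_\eta^s(U;w).
$$

In particular, $U$ is optimal among its modifications on the event $A$ in (9) that preserve (2) with the same $(\mu,\sigma)$. This is a convex problem with one constraint. By the separating hyperplane theorem in $\mathbb R^2$, there are $\nu_0,\nu_1\ge0$, not both zero, such that $U$ minimizes

$$
x\mapsto\nu_0f^s_\eta(x;w)+\nu_1(x-\mu^\top z-\sigma\xi)^2
$$

almost surely on $A$. Since $U\ge t$ there, convexity gives

$$
\nu_0(f_\eta^s)'(t;w)+2\nu_1(t-\mu^\top z-\sigma\xi)\le0\quad\text{a.s. on }A.
$$

As $\sigma>0$ and $\xi$ is independent of $w$, we must have $\nu_1=0$. Thus $(f^s_\eta)'(t;w)\le0$ a.s. on $A$.

Given $z$ and $A$, the outcomes outside $D$ are independent. Each one with a nonzero loading makes a positive contribution to this derivative with positive probability. Hence all limiting loadings outside $D$ vanish. Then (6) and (8) give $F^*\ge\Psi_s+F_s^0$, contradicting Lemma A.3. This proves (12).

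*Step 3: contradiction with (11).* Choose a large constant $M$, and let

$$
S=\{i:\ |v_i|\ge M\text{ and }m_{ik}y_{ik}v_i<0\text{ for some }k\in T\}.
$$

For $i\in S$, a wrongly classified label contributes at least $c$ to $\mathrm{sign}(v_i)g_i'(v_i)$. Each correctly classified label contributes at least $-e^{C-cM}$. For large $M$ we therefore have

$$
c\le|g_i'(v_i)|\le q,\qquad g_i(v_i)\ge c|v_i|,\qquad i\in S.
$$

It follows that $|\Lambda_i|\ge cB-qB'\ge cB/2$ on $S$, so (10) gives $|S|\le Cn/B^2$.

If $S$ is nonempty, then $B=O(\sqrt n)$. By Lemma A.2, the minimizer lies in $\Theta(K,L)$ for a fixed $K$ and some $L\le n$ of order $B$. The bound in (P5) is increasing in $|S|$, and the normal losses are bounded below. Hence, whether or not $S$ is empty,

$$
\sum_{i\in S}v_ig_i'(v_i)\le C\sum_{i\in S}g_i(v_i)\le\frac{Cn\sqrt{\ln B}}{B}. \tag{14}
$$

The subjects with $|v_i|<M$ contribute at most

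$$
\frac MB\sum_i|\lambda_i|\le\frac{CnB'}{B} \tag{15}
$$

to (11). Every other subject has $v_ig_i'(v_i)\le0$.

A concordant subject with common label $y$ has $|g_i'(v)|\ge c\,e^{-(yv)_+}$. If it satisfies (12), then $yv_i\ge\ln(B/B')-C$. Such a subject belongs to neither of the first two groups. Together, these subjects contribute at most

$$
-\frac{cnB'}{B}\ln(B/B'). \tag{16}
$$

Combining (11) with (14)–(16) gives

$$
B'\ln(B/B')\le C\big(B'+\sqrt{\ln B}\big).
$$

Since $B/B'\to\infty$, the term $CB'$ can be absorbed on the left. But $B'\ln(B/B')\ge\ln B$ for $1\le B'\le B/e$. We obtain $\ln B\le C\sqrt{\ln B}$, contradicting $B\to\infty$. □

**Proof of Theorem 1.** Lemma A.3 gives $F^*\le F_\infty$. With Lemma A.2 and (6), it also gives $\inf F_n\to F^*$ along every regular sequence.

(a) If the estimator does not exist, the set $\{F_n\le\inf F_n+1/n\}$ is not compact. By Lemma A.2 it contains a point with $\max_k|b_k|\ge n$. If this happened along a regular sequence, (8) would give $F^*\ge F_\infty$.

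(b) If minimizers exist along a regular sequence, the proof of Theorem 2 shows that they are bounded. Lemma A.2(a) then produces $(U,\eta)$ attaining (3).

The transfer principle completes the proof, including the assertion about perturbations. □

**Proof of Corollary 1.** Suppose $U\in J_s(w)$ and $k\in D$. For any loading $b$, one choice of sign gives $\pm m_ky_kbU\le0$ a.s. With this sign,

$$
(y_l-\beta-bU)^2\ge m_k\{\pm y_k(y_l-\beta)\}_+^2.
$$

Minimizing over the variances gives $2F_\infty\ge\sum_{l\in\mathcal N}\pi_l(1+\ln\delta_l)$.

Next, fit outcome $j$ by least squares and give all other outcomes zero loadings. Since $\inf F_n\to F^*$,

$$
2F^*\le\pi_j\big[1+\ln\{\phi_j^*(1-\gamma/\pi_j)\}\big]+\sum_{l\in\mathcal N\setminus\{j\}}\pi_l\{1+\ln\mathrm{var}(y_l)\}+\ln4\sum_{k\in\mathcal B}\pi_k.
$$

Thus (4) implies $F^*<F_\infty$. □

## Appendix B. Details on the phase diagram

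Let $H(t)=-t\ln t-(1-t)\ln(1-t)$, and let $\zeta$ be standard normal with density $\varphi$.

**Lemma B.1.** *For each $0\le v<1/2$ there is a function $\psi$ of $\zeta$, with values in $[0,1]$, such that*

$$
\mathrm E(\psi\zeta)\ge\sqrt v\,\|\psi\|_2,\qquad \mathrm EH(\psi)\ge(1-2v)\ln2.
$$

**Proof.** For $v=0$, take $\psi=1/2$. The expansion

$$
\ln2-H\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\ln2
$$

shows that $H(t)\ge4t(1-t)\ln2$.

Let $g\ge0$ be a function of $\zeta$ with $\mathrm E(g\zeta)>0$ and $(\sup g)\,\mathrm Eg\le2\mathrm Eg^2$. Then $\psi=g\,\mathrm Eg/(2\mathrm Eg^2)$ takes values in $[0,1]$. It meets the first requirement whenever $v\le v(g)=\{\mathrm E(g\zeta)\}^2/\mathrm Eg^2$, and

$$
\mathrm EH(\psi)\ge\ln2\cdot(\mathrm Eg)^2/\mathrm Eg^2.
$$

*Case $0<v\le0.33$.* Take $g=L+\max\{-L,\min(\zeta,L)\}$, where $P=\Pr(|\zeta|<L)\ge1/2$. Then $\mathrm Eg=L$, $\sup g=2L$ and $\mathrm E(g\zeta)=P$. The Gaussian Poincaré inequality gives $\mathrm{var}(g)\le P\le2P^2$, so

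$$
(\mathrm Eg)^2/\mathrm Eg^2\ge1-2v(g).
$$

The number $v(g)$ is continuous in $L$ and tends to zero as $L\to\infty$. At $P=1/2$ we have $L=0.6744\ldots$ and

$$
\mathrm Eg^2=3L^2/2+1/2-2L\varphi(L)<0.755,
$$

so $v(g)>0.33$. Hence we can choose $L$ with $v(g)=v$.

*Case $0.33\le v\le0.45$.* Take $g=\min(\zeta_+,1)$. To four decimals,

$$
\mathrm Eg=0.3156,\qquad \mathrm Eg^2=0.2580,\qquad \mathrm E(g\zeta)=0.3413.
$$

Thus $v(g)>0.45$ and $(\mathrm Eg)^2/\mathrm Eg^2>0.38>1-2v$.

*Case $0.45\le v<1/2$.* Choose $L$ with $\mathrm E\{\zeta^2\mathbf 1(0<\zeta<L)\}=v$. Then $\Pr(\chi_3^2>L^2)=1-2v\le0.1$, so $L^2>6$. The function $\psi=\zeta\mathbf 1(0<\zeta<L)/(2L)$ meets the first requirement with equality. Since $H(t)\ge2t\ln2$ on $[0,1/2]$ and $e^{L^2/2}\ge2L^2+3$,

$$
\frac{\mathrm EH(\psi)}{\ln2}\ge\frac{\varphi(0)-\varphi(L)}L\ge2\Big(L+\frac1L\Big)\varphi(L)\ge2\{L\varphi(L)+\Pr(\zeta>L)\}=1-2v.\qquad\square
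$$

**Proof of Theorem 3.** Write $(y,m)$ for the binary outcome and its indicator. For either sign pattern,

$$
\gamma_s=\inf_{\mu_0,\mu}\ \frac\pi2(1+\mu_0^2+\|\mu\|^2)=\frac\pi2.
$$

If $\gamma<\pi/2$, then $F_\infty=\infty$ and Theorem 1(a) applies. Assume from now on that $\gamma>\pi/2$.

A constant factor has the same effect as zero loadings, so we may take $U$ to have mean zero and variance one. Let $\varepsilon$ be the vector of standardized normal errors. Put

$$
\alpha=\mathrm E(U\xi),\quad \mu=\mathrm E(Uz),\quad e=\mathrm E(U\varepsilon),\quad v=1-\alpha^2-\|\mu\|^2-\|e\|^2\ge0.
$$

Membership in $\mathcal C$ means that $1-\|\mu\|^2-2\sigma\alpha+(1-\gamma)\sigma^2\le0$ for some $\sigma\ge0$. Equivalently,

$$
\alpha\ge0,\qquad \|\mu\|^2+\|e\|^2/\gamma\le1-v/\gamma. \tag{17}
$$

In particular $v\le\gamma<1$.

*The normal outcomes.* The correlation of $U$ with $y_k$ is

$$
\varrho_k=\frac{d_k^\top\mu+\sqrt{\phi_k^*}\,e_k}{\sqrt{\mathrm{var}(y_k)}}.
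$$

Under (17), the vector $\varrho$ ranges over the image of the unit ball under $(1-v/\gamma)^{1/2}Q^{1/2}$. Twice the minimized normal loss is $N_0-\sum_k\kappa_k(\varrho_k^2)$, for a constant $N_0$. It is therefore at least $N_0-\Gamma(1-v/\gamma)$.

*The binary outcome.* Put

$$
\sigma'=(1-v)^{-1/2},\qquad \xi'=\sigma'(\alpha\xi+\mu^\top z+e^\top\varepsilon).
$$

Then $\xi'$ is standard normal and independent of $(y,m)$, and

$$
\|U-\sigma'\xi'\|_2=\sigma'\sqrt v. \tag{18}
$$

Suppose $v<\pi/2$, and let $(\beta,b)$ be any binary parameters. Set $\zeta=-\mathrm{sign}(b)\,y\xi'$, with $\mathrm{sign}(0)=1$. This variable is also standard normal and independent of $(y,m)$. Take $\psi$ from Lemma B.1 at $v/\pi$. By (18) and the Cauchy–Schwarz inequality,

$$
\mathrm E\{m\psi y(\beta+bU)\}\le|b|\sigma'\big\{-\pi\mathrm E(\psi\zeta)+\sqrt{\pi v}\,\|\psi\|_2\big\}\le0.
$$

The conjugate inequality $\rho(t)\ge H(\psi)-\psi t$ now gives

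$$
\mathrm E[m\rho\{y(\beta+bU)\}]\ge(\pi-2v)\ln2.
$$

For $v\ge\pi/2$ we use only that this loss is strictly positive. Altogether,

$$
2\mathrm Ef_\eta(U;w)-N_0\ge\Delta(v):=(\pi-2v)_+\ln4-\Gamma(1-v/\gamma), \tag{19}
$$

with strict inequality if $v\ge\pi/2$. The function $\Gamma$ is nondecreasing and convex, being a maximum of such functions. Hence $\Delta$ is concave on $[0,\pi/2]$ and nondecreasing on $[\pi/2,\gamma]$.

*The two endpoints.* The value $\Delta(0)$ is attained by a suitable linear combination $U$ of $(\xi,z,\varepsilon)$, with $\beta=b=0$.

If $U-t\in J_s(w)$ for a constant $t$, then (18) gives

$$
\sigma'^2v\ge\mathrm E\,\mathrm{dist}^2\{\sigma'\xi'-t,J_s(w)\}=\frac\pi2(\sigma'^2+t^2).
$$

Thus $v\ge\pi/2$, and $2F_\infty-N_0\ge\Delta(\pi/2)$.

Conversely, choose $(\alpha,\mu,e)$ satisfying (17) with $v=\pi/2$ and optimal for the normal outcomes. Form $\xi'$ as above and project it onto $J_s(w)$. The result has mean zero, and both its variance and its covariance with $\xi'$ equal $1-\pi/2$. It is independent of every linear combination of $(\xi,z,\varepsilon)$ orthogonal to $\xi'$. After standardization it therefore has the chosen $(\alpha,\mu,e)$ and belongs to $\mathcal C$. Consequently,

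$$
2F_\infty-N_0=\Delta(\pi/2).
$$

*Conclusion.* Inequality (5) says that $\Delta(0)<\Delta(\pi/2)$. In that case $F^*<F_\infty$, and Theorem 1(a) gives existence.

Under the reverse strict inequality, concavity gives $\Delta(v)>\Delta(\pi/2)$ for all $v<\pi/2$. With the strictness in (19) for $v\ge\pi/2$, every finite $(U,\eta)$ has value greater than $F_\infty\ge F^*$. Theorem 1(b) gives nonexistence.

Finally, under (5) we have $\Delta(v)>\Delta(0)$ for all $v>0$. Along a regular sequence, each limit point of minimizers attains (3), by Lemma A.2(a). Its factor is nonconstant by (P2) and has $v=0$, so it is independent of $(y,m)$. Since $\{\rho(\theta)+\rho(-\theta)\}/2>\ln2$ for $\theta\ne0$, the limiting binary intercept and loading are zero. The transfer principle gives convergence in probability. □
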